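# Two Dichotomies for Longest Tours and Longest Triangles in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longest Hamiltonian circuits, and partitions into triangles of largest total perimeter, can be found in polynomial time when distances come from a fixed polyhedral norm. We study the converse. For every semialgebraic norm defined over the rationals that is not polyhedral, both problems are strongly NP-hard and have no fully polynomial approximation scheme unless P = NP. For arbitrary norms we use reductions with real constants that depend only on the input size. In this sense the triangle problem is hard for every non-polyhedral norm, and so is the geometric assignment problem modelled on any fixed graph that is not a forest. The longest circuit problem is hard in the same sense for every smooth and every strictly convex norm in dimension at least two. It remains open for non-polyhedral norms whose planar sections are all generalized polygons.

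Key words: Maximum Traveling Salesman Problem, Three-Dimensional Matching, Polyhedral Norm, Computational Complexity

## 1. Introduction

Barvinok [2] showed that a longest tour through $n$ points of a fixed normed space can be approximated to any fixed accuracy in polynomial time. He noted that the same holds for partitions into triangles. His method replaces the unit ball by a polytope, and it is fully polynomial when the ball is already a polytope. For such norms both problems were later solved exactly [3, 5]. In this paper we ask whether any other norm is as good.

Throughout, a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, is fixed. The problems are as follows.

**Longest Tour.** Given $n$ points, find a Hamiltonian circuit of the largest length.

**Triangle Partition.** Given $3n$ points, split them into $n$ triples of the largest total perimeter.

**$H$-Assignment.** Here $H$ is a fixed graph. For each vertex of $H$ we are given a list of $n$ points. Split the points into $n$ tuples $(P_v)$, with one point from each list in every tuple, so as to maximize the total of $\sum_{uv\in E(H)}\|P_u-P_v\|$.

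When $H$ is a triangle, the last problem is the geometric three-dimensional assignment problem of [5].

The first dichotomy holds in the bit model. We call a norm *semialgebraic* if its unit ball is a Boolean combination of sets defined by polynomial inequalities with rational coefficients.

**(1.1) Theorem.** *Suppose that the norm is semialgebraic and not polyhedral. Then there is a constant $C$ such that it is NP-hard to solve Longest Tour, or Triangle Partition, with relative error $n^{-C}$, even for integer coordinates of absolute value at most $n^C$.*

Suppose that P $\ne$ NP. For either problem and a semialgebraic norm, three properties are then equivalent: there is an exact polynomial algorithm, there is a fully polynomial approximation scheme, and the norm is polyhedral.

The closest earlier result is Fekete's theorem that Longest Tour is NP-hard for the Euclidean norm when $d\ge3$ [7, 3]. He conjectured the same for $d=2$ (see [6]). For triangles, Ćustić, Klinz and Woeginger [5] proved hardness for $L^p$ norms when the dimension is part of the input, leaving fixed dimension open. Theorem 1.1 covers both problems for every $d\ge 2$ and every rational $p$ with $1<p<\infty$.

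An arbitrary norm may differ from a polyhedral one only at scales that short rational inputs cannot reach (see Section 8). For arbitrary norms we therefore count operations on real numbers, as in [2].

We call a problem *hard* for the norm if some NP-complete problem reduces to it in the following way. For each $m$ there is a list of $m^{O(1)}$ points of $\mathbb R^d$. An instance of size $m$ is converted in polynomial time into a selection from this list, with repetitions allowed. The answer is then read in polynomial time from any optimal solution for the selected points.

A polynomial algorithm for a hard problem would solve every problem in NP with polynomially many operations on real constants that depend only on the input length. If the algorithm only adds, subtracts and compares, it would follow that NP $\subset$ P/poly (Lemma 2.2).

The second dichotomy makes no assumption about the norm.

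**(1.2) Theorem.** *Let the norm and the graph $H$ be arbitrary.*

*(a) If $H$ is a forest or the norm is polyhedral, then $H$-Assignment can be solved with polynomially many operations, given the points and their distances. In all other cases it is hard.*

*(b) If the norm is polyhedral, then Triangle Partition can be solved with polynomially many operations. Otherwise it is hard.*

The algorithms here are simple and follow [5]; the new part is the hardness. The proof of (a) is quantitative. In a normed plane it shows that the number of sides of an approximating polygon, which governs Barvinok's method, also governs the difficulty of the problem (Corollary 3.5).

For tours we do not reach every norm, but we need no assumption on curvature. A *side* of a planar unit circle is a maximal non-degenerate segment contained in it. A *corner* is a point with more than one supporting line. The circle is a *generalized polygon* if its sides cover it up to a set of length zero and both ends of every side are corners.

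**(1.3) Theorem.** *Suppose that the unit circle of some two-dimensional subspace is not a generalized polygon. Then Longest Tour is hard. In particular, it is hard for every smooth norm and for every strictly convex norm.*

Our reductions attach a number to each point so that these numbers bound the value of every solution. We then arrange for the bound to be attained exactly by the solutions of a combinatorial problem. Bounds through a common center are used for matchings and tours in [8], and Fekete's reduction [7] starts, like ours, from grid graphs.

Section 2 collects the preliminaries. In Section 3 we prove Theorem 1.2(a) using pencils of lines, and in Section 4 we prove Theorem 1.2(b). Sections 5 and 6 construct pairwise intersecting balls whose touching pairs form a grid, which gives Theorem 1.3. Theorem 1.1 is proved in Section 7.

**(1.4) Notation.** We write $[m]=\{1,\dots,m\}$. Two non-zero vectors are *separated* if $\|u+v\|<\|u\|+\|v\|$. In a plane this means that they have different directions and do not point to a common side. The *slope* of $(x,y)$ is $y/x$. Implied constants may depend on the norm and on $H$.

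## 2. Preliminaries. Planar Sections and Real Constants

All our constructions take place in a plane. This suffices because of the following result.

**(2.1) Theorem** (Klee [13]). *A convex body is a polytope if all its two-dimensional sections through a given interior point are polygons.*

We use three NP-complete problems.

1. Decide whether the edges of a tripartite graph can be partitioned into triangles [4].
2. Decide whether a grid graph, that is, a finite induced subgraph of the square lattice, has a Hamiltonian circuit [12].
3. Given three lists of $n$ integers of absolute value at most $M=n^{O(1)}$, decide whether they can be split into triples with sum zero, each triple taking one number from each list. This is Numerical 3-Dimensional Matching [10] with the target subtracted from one list.

Call an algorithm *additive* if it only adds, subtracts and compares real numbers. Its real data are the distances between the input points and the values at these points of finitely many fixed linear functionals. Assignment and transportation problems have polynomial additive algorithms, and the algorithms in Theorem 1.2 are additive. The next argument is standard (cf. [9]).

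**(2.2) Lemma.** *If a hard problem has a polynomial additive algorithm, then* NP $\subset$ P/poly.

*Proof.* Let $w\in\mathbb R^N$, $N=m^{O(1)}$, consist of all the real data for the $m$-th list. Every comparison asks for the sign of some $\langle b,w\rangle$, where $b$ is an integer vector with entries bounded by $2^T$ and $T=m^{O(1)}$.

For each such $b$, require $\langle b,w'\rangle\ge1$, $=0$ or $\le-1$, according to this sign. A multiple of $w$ satisfies the resulting system. By Cramer's rule the system then has a rational solution $w'$ of polynomial size. Given $w'$ as advice, a Turing machine can follow the algorithm on every selection from the list. □

## 3. Pencils of Lines and Assignment Problems

**(3.1) Definition.** Let $k\ge3$, and read the index $t$ modulo $k$. A *$(k,m)$-frame* consists of centers $O_t$, unit vectors $u_{t,i}$ and points $P_{t,i,j}$, where $i,j\in[m]$, with two properties. First, $u_{t,i}$ and $u_{t,j}$ are separated whenever $i\ne j$. Second,

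$$P_{t,i,j}=O_t+s\,u_{t,i}=O_{t+1}-s'\,u_{t+1,j} \tag{3.1.1}$$

for some $s,s'>0$ depending on $t,i,j$. We call $s+s'$ the *price* of $P_{t,i,j}$.

**(3.2) Lemma.** *If $(k,m)$-frames exist for all $m$, then $H$-Assignment is hard when $H$ is the cycle of length $k$.*

*Proof.* Take a tripartite graph whose parts $V_1,V_2,V_3$ are numbered by $[m]$. We may assume that each pair of parts spans the same number $n\le m^2$ of edges. Form the lists as follows.

- List 1 contains $P_{1,i,j}$ for each edge $(i,j)\in V_1\times V_2$.
- List 2 contains $P_{2,j,l}$ for each edge $(j,l)\in V_2\times V_3$.
- For $3\le t<k$, list $t$ contains one copy of $P_{t,l,l}$ for each edge $(j,l)\in V_2\times V_3$.
- List $k$ contains $P_{k,l,i}$ for each edge $(l,i)\in V_3\times V_1$.

The distance from $P_{t-1,i,j}$ to $P_{t,j',l}$ has the form $\|s'u_{t,j}+s\,u_{t,j'}\|$. It is at most $s'+s$, with equality if and only if $j=j'$. So the value of a solution is at most the sum of all prices. Equality holds exactly when consecutive indices agree in every tuple, and then the tuples describe a partition of the edges into triangles. Conversely, every such partition gives a solution of this kind. □

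Fix a two-dimensional subspace with unit ball $B$. For $0<\epsilon<1/2$, let $\nu(\epsilon)$ be the least number of sides of a centrally symmetric polygon $\Pi$ with $(1-\epsilon)B\subset\Pi\subset B$. By compactness, $\nu$ is unbounded unless $B$ is a polygon.

**(3.3) Lemma.** *Fix $k\ge3$. If $\nu(\epsilon)\ge2k(m+1)+2$, then there is a $(k,m)$-frame with the following bounds. Its points have norm at most $\epsilon^{-O(1)}$, all numbers $s,s'$ in (3.1.1) are at least $\epsilon^{O(1)}$, and*

$$\|s\,u_{t,i}+s'u_{t,j}\|\le s+s'-\frac\epsilon2\min(s,s')\qquad(i\ne j,\ \ s,s'>0). \tag{3.3.1}$$

*Proof.* Start from a unit vector $v_1$. Let $v_{i+1}$ be the first unit vector counterclockwise from $v_i$ with $\|v_i+v_{i+1}\|=2-\epsilon$. Let $v_1,\dots,v_{L+1}$ be the vectors obtained strictly before $-v_1$.

On each side of the polygon with vertices $\pm v_i$, the function $1-\|\cdot\|$ is concave, non-negative, and at most $\epsilon/2$ at the midpoint. So it is at most $\epsilon$ on the whole side, and $2(L+1)\ge\nu(\epsilon)$. Thus $L\ge k(m+1)$. Also $\|v_i-v_{i+1}\|\ge\epsilon$. Hence the angle between any two of $v_1,\dots,v_L$ lies in $[c\epsilon,\pi-c\epsilon]$ for a constant $c>0$.

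Let $i<j$. A linear functional of norm one cannot exceed $1-\epsilon/2$ at both $v_i$ and $v_j$. Indeed, $v_{i+1}=\alpha v_i+\beta v_j$ with $\alpha,\beta\ge0$ and $\alpha+\beta\ge1$, so the functional would then exceed $2-\epsilon$ at $v_i+v_{i+1}$. This proves (3.3.1) for any two of the $v_i$.

From $v_1,\dots,v_L$ choose, in this order,

$$G_1,\ w_1,\ G_2,\ w_2,\ \dots,\ w_{k-1},\ G_k,$$

where each $G_t$ is a group of $m$ vectors and each $w_t$ is a single vector. The sets $D_t=\{u_{t,i}:i\in[m]\}$ and auxiliary vectors $g_t$ are

$$(D_1,\dots,D_k)=(G_1,G_3,\dots,G_k,-G_2),$$

$$g_1\in G_2,\qquad g_t=w_{t+1}\ \ (2\le t\le k-2),\qquad g_{k-1}=-w_1,\qquad g_k=-w_2.$$

For $u\in D_t$ and $u'\in D_{t+1}$, the counterclockwise angle from $u$ to $u'$ is less than $\pi$ and contains $g_t$ in its interior.

The vector $g_1$ is a positive combination of $w_1$ and $w_2$. So for a suitable $\Lambda\ge 1$ of order $\epsilon^{-2}$ we have

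$$\Lambda g_1+\sum_{t=2}^{k-2}g_t=\lambda w_1+\lambda'w_2,\qquad\lambda,\lambda'\ge1.$$

Thus $\sum_t\lambda_tg_t=0$ for some numbers $1\le\lambda_t\le\epsilon^{-O(1)}$. Put $O_1=0$ and $O_{t+1}=O_t+\lambda_tg_t$. Writing $\lambda_tg_t=s\,u_{t,i}+s'u_{t+1,j}$ defines the points (3.1.1). The bounds follow from Cramer's rule and the bound on the angles. □

**(3.4) Proof of Theorem 1.2(a).** If $H$ is a forest, solve an ordinary assignment problem for each edge. The resulting bijections combine into tuples because $H$ has no cycle.

Next let the norm be the maximum of $f$ linear functionals. Orient the edges of $H$, and call a choice of one functional for each edge a *type*. Once a type is chosen, the value of a tuple is a sum of linear functions of its individual points. The true value is the maximum over all types. Enumerate the at most $(n+1)^{f^{|E(H)|}}$ ways to prescribe how many tuples have each type. For each of them, assign the points of each list optimally to the $n$ typed tuples. The best outcome is an optimal solution.

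Finally, suppose that $H$ has a cycle and the norm is not polyhedral. Take an induced cycle, of length $k$. By Theorem 2.1 and Lemma 3.3, $(k,m)$-frames exist for all $m$. Use the lists of Lemma 3.2 on this cycle, and give every other vertex $n$ copies of the origin. The remaining edges then contribute a constant. □

**(3.5) Corollary.** *Suppose that $H$ has a cycle and that* NP $\not\subset$ P/poly. *Consider $H$-Assignment for rational points in the bit model, and let $c>0$.*

*(a) If some planar section has $\nu(\epsilon)\ge(\log\epsilon^{-1})^c$ for all small $\epsilon$, there is no exact polynomial algorithm.*

*(b) If some planar section has $\nu(\epsilon)\ge\epsilon^{-c}$ for all small $\epsilon$, there is no fully polynomial approximation scheme.*

*Proof.* In Lemma 3.3 we have $m=O(1/\epsilon)$, so every solution has value at most $\epsilon^{-O(1)}$. By (3.3.1), one disagreement of indices costs at least $\epsilon^{O(1)}$. Half of this gap survives if the points are rounded to $O(\log\epsilon^{-1})$ bits. Use the rounded frame as advice, with $\epsilon=2^{-m^{O(1)}}$ in (a) and $\epsilon=m^{-O(1)}$ in (b). □

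In the other direction, when $d=2$ the algorithm of (3.4), applied to an approximating polygon, achieves relative error $\epsilon$ with $n^{\nu(\epsilon)^{O(1)}}$ operations.

## 4. Partitions into Triangles

In Triangle Partition the points come without lists. We need a frame whose shape forces every triple to take one point of each kind.

**(4.1) Proof of Theorem 1.2(b).** For a polyhedral norm, enumerate types as in (3.4) and assign all $3n$ points at once.

Otherwise take a planar section that is not a polygon. Its unit ball has infinitely many extreme points, and each shares a side with at most two others. So there is a sequence of pairwise separated unit vectors that converges from one side to a unit vector. Choose coordinates in which the limit is $(1,0)$, the line $x=1$ supports the ball, and $\|(0,1)\|=1$. Then

$$|x|\le\|(x,y)\|\le|x|+|y|. \tag{4.1.1}$$

We may assume that the slopes of the sequence are positive and tend to zero.

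Put $\delta=1/(13m^2)$. Choose in turn three sets $A,C,B$ of these slopes, each of size $m$, such that

$$\max A\le\delta,\qquad \max C\le\frac1{2X},\qquad\max B\le\frac12\min C,\qquad\text{where } X=\frac2{\min A}.$$

For $a\in A$, $b\in B$ and $c\in C$ consider the lines

$$\alpha_a:\ y=ax,\qquad\beta_b:\ y=1+b(x-X),\qquad\gamma_c:\ y=-1+c(x-X).$$

The points $\gamma_c\cap\alpha_a$, $\alpha_a\cap\beta_b$ and $\beta_b\cap\gamma_c$ have first coordinates

$$-\frac{1+cX}{a-c}\le-\frac1\delta,\qquad 0<\frac{1-bX}{a-b}\le\frac{4X}7,\qquad X+\frac2{c-b}>X,$$

respectively. Call them left, middle and right points. Their second coordinates have absolute value at most 3.

These points form a $(3,m)$-frame with centers $(0,0)$, $(X,1)$, $(X,-1)$ and with directions $(1,a)$, $(1,b)$, $-(1,c)$. Take the union of the three lists of Lemma 3.2. It has $n\le m^2$ points of each kind.

By (4.1.1), the perimeter of a triple exceeds $2(\max x-\min x)$ by a number in $[0,12]$. The sum of the terms $2(\max x-\min x)$ is the same for all partitions in which every triple has a left and a right point. The three kinds are separated by horizontal gaps of at least $1/(2\delta)$. So for any other partition this sum is smaller by at least $1/\delta>12n$.

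An optimal partition therefore has one point of each kind in every triple, and the proof of Lemma 3.2 applies. □

## 5. Touching Balls

We now turn to tours. Let $\Gamma_m$ be the graph on the pairs $(j,a)\in[m]^2$ with $j\equiv a\pmod 2$, where two pairs are adjacent if both coordinates differ by one. It is a piece of the square lattice turned through $45^\circ$. Every connected grid graph with $n$ vertices is an induced subgraph of $\Gamma_m$ for some $m=O(n)$. A vertex is *red* if $j$ is even and *blue* otherwise.

**(5.1) Definition.** Given vectors $q_v$ and numbers $r_v>0$, put $P_v=q_v$ for blue $v$ and $P_v=-q_v$ for red $v$. The *slack* of a pair of distinct vertices is

$$\sigma(u,v)=r_u+r_v-\|P_u-P_v\|.$$

The data *realize* $\Gamma_m$ if the slack is zero on the edges and positive on all other pairs.

Geometrically, the balls with centers $P_v$ and radii $r_v$ meet pairwise, and they merely touch exactly along the edges. Touching graphs of pairwise intersecting circles are studied in [1].

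Every circuit through a set $V$ of vertices satisfies

$$\text{length}=2\sum_{v\in V}r_v-\text{total slack of its edges}. \tag{5.1.1}$$

So if the subgraph induced on $V$ is Hamiltonian, its Hamiltonian circuits are exactly the longest tours. It follows that Longest Tour is hard as soon as every $\Gamma_m$ can be realized.

The following lemma is a form of the northwest corner rule for Monge arrays [11].

**(5.2) Lemma.** *Let $q_0,\dots,q_L$ be plane vectors with positive first coordinates. Suppose that the slope of $q_a+q_b$, for $a$ even and $b$ odd, is strictly increasing in both indices or strictly decreasing in both. Suppose that $q_i+q_{i+1}$ and $q_{i+2}+q_k$ are separated whenever $k-i\ge3$ is odd.*

*If $r_i+r_{i+1}=\|q_i+q_{i+1}\|$ for all $i$, then $r_i+r_k>\|q_i+q_k\|$ whenever $k-i\ge3$ is odd.*

*Proof.* Put $w=q_i+q_{i+1}$ and $w'=q_{i+2}+q_k$. The vectors $q_i+q_k$ and $q_{i+1}+q_{i+2}$ have sum $w+w'$, and their slopes lie strictly between those of $w$ and $w'$. So they equal $\alpha w+\beta w'$ and $(1-\alpha)w+(1-\beta)w'$ with $0<\alpha,\beta<1$. Since $w$ and $w'$ are separated, the norms of these two vectors add up to less than $\|w\|+\|w'\|$. Using the two known equalities, we get

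$$r_i+r_k-\|q_i+q_k\|>r_{i+2}+r_k-\|q_{i+2}+q_k\|.$$

Induction on $k-i$ completes the proof. □

**(5.3) Theorem.** *If the sides of a planar unit circle miss a set of positive length, then every $\Gamma_m$ can be realized.*

*Proof.* We first realize a path, and then split each of its vertices into a layer.

*Step 1: the path.* Let $S$ be the set of slopes $s$ for which $(1,s)$ points to no side. It has positive measure. Call $s\in S$ *good* if it is a Lebesgue density point of $S$ and the norm is differentiable at $(1,s)$. Almost every $s\in S$ is good. Choose coordinates so that $0$ is good and $\|(1,0)\|=1$.

Pick good slopes $s_0<\dots<s_{m+2}$ close to $0$. Put $\bar q_0=(1/2,0)$ and $\bar r_0=1/2$, and define

$$\bar q_{j-1}+\bar q_j=(1,s_j),\qquad\bar r_{j-1}+\bar r_j=\|(1,s_j)\|\qquad(1\le j\le m+1).$$

All the $\bar q_j$ have first coordinate $1/2$, and $\bar q_{j+1}-\bar q_{j-1}=(0,s_{j+1}-s_j)$. So Lemma 5.2 applies, and non-consecutive indices of opposite parity have positive slack.

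If the slopes are close enough to $0$, all $\bar q_j$ are close to $(1/2,0)$ and all $\bar r_j$ are close to $1/2$. Then indices of equal parity, including equal indices, have slack close to 1.

*Step 2: the layers.* Let $\ell_j$ be the derivative of the norm at $(1,s_j)$. The functional $\ell_j-\ell_{j+1}$ is positive at $(1,s_j)$ and negative at $(1,s_{j+1})$. So it vanishes at some $(1,s_j^*)$ with $s_j<s_j^*<s_{j+1}$. Choose a vector $f_j$ with $(\ell_j-\ell_{j+1})(f_j)=1$.

For $v=(j,a)$ with $0\le j\le m+1$, $a\in[m]$ and $a\equiv j\pmod2$, put

$$q_v=\bar q_j+h_v,\qquad h_v=\epsilon\big((-1)^ja\,(1,s_j^*)+\xi_vf_j\big).$$

Here $\xi_v\in[-\eta,\eta]$ is a parameter, except that $\xi_v=0$ in the auxiliary layers $0$ and $m+1$. We fix a small $\eta>0$ and then let $\epsilon\to0$. Constants below may depend on all earlier choices, and the estimates are uniform in $\xi$.

The layers $j-1$ and $j$ together form a path, ordered by the second index. The slope of $q_{(j-1,a)}+q_{(j,b)}$ is

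$$s_j+(-1)^j\epsilon\big(a(s_j-s^*_{j-1})+b(s_j^*-s_j)+O(\eta)\big)+O(\epsilon^2).$$

It is strictly monotone in $a$ and in $b$, in the same direction, with steps of size at least $c\epsilon$ for some $c>0$. All these slopes are within $O(\epsilon)$ of the density point $s_j$. So for small $\epsilon$ every step passes over a point of $S$. The hypotheses of Lemma 5.2 on the vectors therefore hold for this path.

*Step 3: the radii.* Define numbers $r^{(j)}_v$ on the path formed by layers $j-1$ and $j$. For its first vertex $v=(i,a)$ put $r_v^{(j)}=\bar r_i+\ell_j(h_v)$. Determine the others by requiring zero slack along the path. These numbers are continuous in $\xi$. By differentiability,

$$r_v^{(j)}=\bar r_i+\ell_j(h_v)+o(\epsilon)$$

for every vertex $v=(i,a)$ of the path.

A vertex $v$ in a layer $j\in[m]$ thus receives two radii, and

$$r_v^{(j)}-r_v^{(j+1)}=\epsilon\xi_v+o(\epsilon).$$

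For small $\epsilon$, the continuous map

$$\xi_v\longmapsto\xi_v-\big(r_v^{(j)}-r_v^{(j+1)}\big)/\epsilon$$

sends the cube of parameters into itself. By Brouwer's theorem it has a fixed point, where the two radii of every vertex agree. Let $r_v$ be their common value.

For consecutive layers the slacks are as required by Lemma 5.2. For all other pairs they are positive by Step 1 and continuity. □

## 6. A Side with a Smooth End

The sides of a smooth unit circle may cover it up to length zero. In that case we use a different construction, in which all edge directions accumulate at the end of one side.

**(6.1) Theorem.** *If an end of some side of a planar unit circle is not a corner, then every $\Gamma_m$ can be realized.*

*Proof. Step 1: scales.* Choose coordinates in which the side lies on the line $x=1$ and has upper end $(1,0)$. Write $\|(1,s)\|=1+F(s)$. Then $F$ is convex and vanishes on an interval $[-s_0,0]$ with $s_0>0$. It is positive for $s>0$, and $F(s)=o(s)$ as $s\to0$.

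Let $\phi$ be the inverse of $F$ on $[0,\infty)$, and put

$$\rho(X,Z)=X\phi(Z/X)\qquad(X,Z>0).$$

Since $\phi$ is concave and $\phi(0)=0$, the function $\rho$ is continuous, non-decreasing in both variables, and homogeneous of degree one. It tends to $0$ as $Z\to0$. It tends to infinity as $X\to\infty$, because $\phi(t)/t\to\infty$ as $t\to0$. Moreover $\rho(1/s,F(s)/s)=1$.

Fix a small $\eta>0$. Letting $s$ decrease fast enough, we obtain sequences $A_k$ and $B_k$, with $A_1$ as large as we wish, such that

$$A_k\le\eta A_{k+1},\qquad B_{k+1}\le\eta B_k,$$

$$\rho(A_k,B_k)=1,\qquad\rho(A_k,B_{k+1})\le\eta,\qquad\rho(A_{k+1},B_k)\ge1/\eta.$$

Each vertex $v$ will receive an interval $[a,b]$ with positive integer ends $a<b$, two factors $\alpha,\beta\in[1/2,2]$ attached to these ends, and a height $\theta_v\in[0,m+1]$. Put

$$x_v=\alpha A_a,\qquad z_v=\beta B_b,\qquad r_v=x_v+z_v,\qquad q_v=(x_v,\pm\theta_v),$$

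with the plus sign for red vertices. If $A_1$ is large, two vertices of the same color have positive slack, since their distance is at most $|x_u-x_v|+O(m)$.

For $u$ red and $v$ blue put $X=x_u+x_v$, $Z=z_u+z_v$ and $Y=\theta_u-\theta_v$. The slack is $Z-XF(Y/X)$. For large $A_1$ we have $Y/X\ge-s_0$, so

$$\operatorname{sign}\sigma(u,v)=\operatorname{sign}\big(\rho(X,Z)-Y\big). \tag{6.1.1}$$

The value of $\rho=\rho(X,Z)$ depends on how the two intervals meet.

- If their interiors overlap, then $\rho\le4\eta$.
- If they are disjoint, then $\rho\ge1/(2\eta)$.
- If they share only an end, and both attach the same factor $\tau$ to it, then $\tau\le\rho\le\tau+2\eta$.

*Step 2: intervals.* Let $D=m+2$. For $i,j\in[m]$ take a red vertex $u_{ij}$ whose interval has center $2jD$ and half-length $D-i$. Take also a blue vertex $v_{ij}$ whose interval has center $(2j+1)D$ and half-length $i+1$.

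The intervals of $u_{ij}$ and $v_{i'j'}$ are disjoint unless $j\in\{j',j'+1\}$. In that case they overlap if $i\le i'$, share only an end if $i=i'+1$, and are disjoint if $i>i'+1$.

Join $v_{ij}$ to $u_{ij}$ and $u_{i,j+1}$ by *row edges*, and to $u_{i+1,j}$ and $u_{i+1,j+1}$ by *end edges*, whenever these vertices exist. The resulting graph contains $\Gamma_m$ as an induced subgraph.

Each end of each interval belongs to at most one end edge. Give every end edge $e$ a parameter $\tau_e\in[1/2,2]$, and use it as the factor at both of its interval ends. All remaining factors are 1.

*Step 3: heights.* For each $i$ the row edges form a path $u_{i1},v_{i1},u_{i2},\dots,v_{im}$. Give $u_{i1}$ the height $i$, and determine the other heights by requiring $Y=\rho$ along this path. They are continuous in the parameters and lie within $8m\eta$ of $i$.

For an end edge $e$, the number $\tau_e+Y_e-\rho_e$ is then within $(16m+2)\eta$ of 1. So for small $\eta$ the map

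$$\tau_e\longmapsto\tau_e+Y_e-\rho_e$$

sends the cube of parameters into itself. At a fixed point $Y=\rho$ on all edges.

Consider a red and a blue vertex that are not adjacent. If their intervals are disjoint, then $\rho\ge1/(2\eta)>m+1\ge Y$. Otherwise $i<i'$, and $Y<0<\rho$. In both cases the slack is positive by (6.1.1). □

**(6.2) Proof of Theorem 1.3.** A circle that is not a generalized polygon satisfies the hypothesis of Theorem 5.3 or of Theorem 6.1. Hardness follows from (5.1.1). A generalized polygon has both a side and a corner, so it is neither strictly convex nor smooth. Both of these properties pass to subspaces, which gives the last assertion. □

## 7. Semialgebraic Norms

For semialgebraic norms the configurations can be written down explicitly, with gaps that are inverse polynomial in $n$.

**(7.1) Lemma.** *If a semialgebraic norm is not polyhedral, there are vectors $e,f$ with real algebraic coordinates such that*

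$$\|e+sf\|=1+s^2+O(|s|^3)\qquad(|s|\le1). \tag{7.1.1}$$

*Proof.* By Theorem 2.1 some planar unit circle is not a polygon. It is a finite union of points and analytic arcs, and one of these arcs has a point $e$ of positive curvature. Take for $f$ a suitably scaled tangent vector at $e$.

The existence of $e$, $f$ and a constant in (7.1.1) is a first-order statement with rational coefficients. By Tarski's transfer principle it also holds over the real algebraic numbers. □

The vectors $e$ and $f$ are fixed, so they can be approximated to any required precision in polynomial time.

**(7.2) Proof of Theorem 1.1 for tours.** Take a connected grid graph with $n$ vertices, embedded as an induced subgraph of $\Gamma_m$, where $m=O(n)$ is large. Put $\epsilon=m^{-6}$ and $\delta=m^{-18}$. For $v=(j,a)$ define $x_v,y_v,z_v$ by

$$Q_v(t)=x_vt^2+2y_vt+z_v=\Big(\frac12+2(-1)^j\epsilon a\Big)(t-j)(t-j+1)+\epsilon^2\Big(2a^2-\frac12\Big).$$

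Put

$$q_v=x_ve+\delta y_vf,\qquad r_v=x_v+\delta^2z_v.$$

Here $x_v=1/2+O(\epsilon m)$, $y_v=O(m)$ and $z_v=O(m^2)$. So two vertices of the same color have slack $1-o(1)$.

Let $u=(j,a)$ and $v=(k,b)$ have different colors, with $j<k$. Write $Q_u+Q_v=Xt^2+2Yt+Z$. By (7.1.1),

$$\sigma(u,v)=\delta^2\Big(Z-\frac{Y^2}X\Big)+O(\delta^3m^3)=\delta^2\min_t(Q_u+Q_v)+O(\delta^3m^3).$$

If $k-j\ge3$, this minimum equals $\big((k-j)^2-1\big)/4+O(\epsilon m^3)$, which is at least 1.

If $k=j+1$, put $\tau=t-j$. Then

$$Q_u+Q_v=\big(1+2(-1)^j\epsilon(a-b)\big)\tau^2+2(-1)^j\epsilon(a+b)\tau+\epsilon^2(2a^2+2b^2-1),$$

and the minimum is

$$\epsilon^2\big((a-b)^2-1\big)+O(\epsilon^3m^3).$$

Since $a-b$ is odd, the number $(a-b)^2-1$ is zero on the edges and at least 8 otherwise.

Let $g=\delta^2\epsilon^2=m^{-48}$. We have shown that edges have slack $O(g/m^3)$ in absolute value, while all other pairs have slack at least $7g$. The same estimates hold after the coordinates of the points are rounded to multiples of $m^{-52}$.

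As $n\le m^2$, a Hamiltonian circuit of the grid graph has total slack at most $g$, and any other tour has total slack at least $6g$. All tours have length $O(m^2)$. By (5.1.1), if the graph is Hamiltonian, every tour with relative error at most $m^{-51}$ is one of its Hamiltonian circuits. Multiplying by $m^{52}$ gives polynomially bounded integer coordinates. □

**(7.3) Proof of Theorem 1.1 for triangles.** Take three lists of integers as in the third problem of Section 2, with $n$ large, and put $\epsilon=(nM)^{-4}$. Represent numbers $a,b,c$ from the three lists by the points

$$-e+2\epsilon af,\qquad\epsilon bf,\qquad e+2\epsilon cf.$$

For $\epsilon=0$, a partition with one point from each list in every triple has value $4n$, and any other partition has value at most $4n-2$. For our $\epsilon$ these values change by $O(n\epsilon M)=o(1)$. So only partitions of the first kind can be nearly optimal.

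By (7.1.1), the perimeter of a triple in such a partition is

$$4+\epsilon^2\big((b-2a)^2+(2c-b)^2+2(c-a)^2\big)+O(\epsilon^3M^3).$$

The coefficient of $\epsilon^2$ equals $8a^2+4b^2+8c^2-2(a+b+c)^2$. Hence the value of the partition is

$$\text{const}-2\epsilon^2\sum(a+b+c)^2+o(\epsilon^2),$$

where the sum runs over its triples.

If a partition into triples with sum zero exists, it beats every partition without this property by at least $\epsilon^2$. The total value is $O(n)$, so the relative gap is inverse polynomial. Rounding and scaling as in (7.2) complete the proof. □

## 8. Remarks

Some restriction on the norm is needed in the bit model. Consider the plane whose unit ball is the convex hull of $\pm(1,0)$, $\pm(0,1)$ and the points $\pm(1-t_k^2,t_k)$, where $t_k=2^{-2^k}$. This norm is not polyhedral. Yet the differences of points in an input of $L$ bits involve only $O(\log L)$ supporting functionals. The polyhedral algorithms therefore run in quasi-polynomial time. So the real constants in Theorem 1.2 and the growth condition in Corollary 3.5 cannot simply be dropped, unless NP has quasi-polynomial circuits.

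The main question left open is Longest Tour for non-polyhedral norms whose planar sections are all generalized polygons. The norm just described is the simplest example. The frames of Section 3 do not settle it, because a tour is free to join points from any two lists. The construction of Section 6 fails at a corner, where pairs with $Y<0$ no longer have positive slack. We do not know whether some such norm admits an algorithm with polynomially many arithmetic operations. By Theorem 1.2, the triangle problem is hard for all of them.
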